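# The sharp extrapolation threshold of the fixed point algorithm for Schatten p-quasi-norm regularization near the step size 1/L

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extrapolation the fixed point algorithm for Schatten p-quasi-norm ($0<p<1$) regularized matrix optimization tolerates when its step size $\mu$ approaches $1/L$. The loss is any lower bounded convex function with $L$-Lipschitz gradient, the regularization parameter is fixed, and singular value decompositions are exact. Zhang and Peng proved rank invariance when the supremum of the extrapolation coefficients is below $\sqrt{1-\mu L}/(1+\sqrt{1-\mu L})$. We first enlarge this range for every $\mu<1/L$, by means of a Lyapunov function that contains the rank of the iterate. Secondly, for $\mu L$ near 1 and coefficients slightly beyond the new range, we construct strongly convex piecewise quadratic losses on $3\times3$ matrices for which an open set of initial points is attracted to a cycle of nonconstant rank. Thirdly, we deduce that for $m\times n$ matrices with $\min\{m,n\}\ge3$, the critical coefficient for rank invariance is
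$$\Big(\sqrt{\tfrac{4-p}{3-p}}+o(1)\Big)\sqrt{1-\mu L}\qquad\text{as }\mu L\uparrow1 .$$
Finally, we obtain the corresponding constant for strongly convex losses with any prescribed bound greater than one on the condition number.

**Keywords.** Schatten p-quasi-norm, fixed point algorithm with extrapolation, rank invariance, sharp threshold, attracting cycle

**AMS subject classification.** 90C26, 90C30, 65K05

## 1 Introduction

Recovering a low-rank matrix from incomplete information is a basic task in imaging, control and machine learning. The rank is often replaced by the nuclear norm or, for a closer approximation, by $\|X\|_p^p:=\sum_i\sigma_i(X)^p$ with $0<p<1$. The second choice leads to the problem
$$\min_{X\in\mathbb R^{m\times n}} f_\lambda(X):=\theta(X)+\lambda\|X\|_p^p, \tag{1.1}$$
where $\lambda>0$, and the loss $\theta$ is convex, bounded from below and has an $L$-Lipschitz gradient. Algorithms for (1.1) include reweighted singular value minimization [9], fixed point continuation [12] and dynamic proximal gradient methods [14].

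Zhang and Peng [19] added extrapolation to the fixed point algorithm. For the resulting FPe algorithm they proved that the rank is eventually constant and that accumulation points are global stationary points. They also proved whole sequence convergence under the Kurdyka-Łojasiewicz (KŁ) property. With step size $\mu<1/L$ and extrapolation coefficients $\beta_k\le\beta$, their argument needs $\beta^2<\frac{\alpha(1-\alpha)(1-\mu L)}{1-(1-\alpha)\mu L}$ for some $\alpha\in(0,1)$. The best choice of $\alpha$ gives
$$\frac{\beta^2}{(1-\beta)^2}<1-\mu L. \tag{1.2}$$
Thus almost no extrapolation is allowed at the longest steps.

We recall some related results. If the regularizer is convex as well, every $\beta<1$ can be used at $\mu=1/L$ [18]. The inertial frameworks [4, 8] cover arbitrary lower semicontinuous regularizers. For example, the condition in [8], which also allows nonconvex losses, becomes $\beta<\frac{1-\mu L}{2(1+\mu L)}$ here. Rank identification with extrapolation is proved in [17] for a different, reweighted algorithm. On the negative side, cycles of momentum methods for smooth convex minimization are studied in [3, 6, 11]. None of these works decides whether the restriction (1.2) is needed for problem (1.1).

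The purpose of this paper is to find exactly how far (1.2) can be improved as $\mu L\uparrow1$. Our contributions are the following.

(i) For every $\mu L\in(0,1)$, we prove rank invariance, subsequential convergence and, under the KŁ property, whole sequence convergence under the weaker condition
$$\frac{\beta^2}{(1-\beta)^2}-\frac{\beta^2}{4-p}<1-\mu L. \tag{1.3}$$

(ii) For $\min\{m,n\}\ge3$, we show that the coefficient $\frac1{4-p}$ in (1.3) cannot be increased. In our examples the KŁ property holds, yet the rank changes infinitely often and some accumulation points are not critical.

(iii) It follows that for $\min\{m,n\}\ge3$ and $\mu L\uparrow1$, the bound of [19] can be improved by exactly the factor $\sqrt{(4-p)/(3-p)}$, which lies between $1.15$ and $1.23$.

(iv) We obtain the same results, with an explicit constant, for losses that are $\varrho L$-strongly convex, for every $\varrho\in[0,1)$.

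The losses in our examples are not quadratic, and we claim no sharpness within the class of least squares losses.

Section 2 collects notations and preliminary inequalities. Section 3 states the algorithm and proves its convergence in the enlarged range. Section 4 constructs the examples and derives the threshold. Section 5 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\partial$ for the limiting subdifferential. Let $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. Scalar functions act on symmetric matrices through their eigenvalues.

For $0\le\varrho<1$, let $\mathcal F_{\varrho,L}$ be the class of lower bounded functions $\theta$ on $\mathbb R^{m\times n}$ such that $\nabla\theta$ is $L$-Lipschitz and $\theta-\frac{\varrho L}2\|\cdot\|^2$ is convex. The setting of [19] is $\varrho=0$. For $0<\mu L\le1$, put
$$\kappa:=1-\mu L,\qquad \ell:=1-\varrho\mu L,\qquad q:=1-\tfrac p2 .$$
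Then $0\le\kappa<\ell\le1$ and $\frac12<q<1$.

Let $\tau:=[2\lambda\mu(1-p)]^{1/(2-p)}$. Replacing $X$ by $X/\tau$ and $\theta$ by $\mu\tau^{-2}\theta(\tau\,\cdot)$ preserves $\varrho$ and $\mu L$. It reduces the problem and the algorithm to the case
$$\mu=1,\qquad \lambda=\frac1{2(1-p)}.$$
We use this normalization in the auxiliary lemmas and in all proofs. Define
$$g(x):=\tfrac12x^2+\lambda x^p\ \ (x\ge0),\qquad G(X):=\sum_i g(\sigma_i(X)),\qquad \psi:=\tfrac12\|\cdot\|^2-\theta .$$
Then $f_\lambda=G-\psi$, and $\psi-\frac\kappa2\|\cdot\|^2$ is convex with $(\ell-\kappa)$-Lipschitz gradient. Let
$$g^*(z):=\max_{x\ge0}\{zx-g(x)\},\qquad G^*(Z):=\max_X\{\langle Z,X\rangle-G(X)\},$$
and let $h(z)$ and $H(Z)$ be the sets of maximizers. These are the p-thresholding function and the matrix p-thresholding operator. The corresponding nonnegative gaps are
$$d(z,w):=g^*(z)+g(w)-zw,\qquad D(Z,W):=G^*(Z)+G(W)-\langle Z,W\rangle .$$

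**Lemma 2.1** [12] *Let $t^*:=\frac{2-p}{2(1-p)}=g(1)=g'(1)$.*

*(i) We have $h(z)=\{0\}$ for $z<t^*$ and $h(t^*)=\{0,1\}$. For $z>t^*$, $h(z)$ is the unique root $x>1$ of $g'(x)=z$.*

*(ii) $X\in H(Z)$ if and only if $X$ and $Z$ have singular value decompositions (SVDs) with the same singular vectors and $\sigma_i(X)\in h(\sigma_i(Z))$ for all $i$.*

The "only if" part of (ii) uses the equality case of von Neumann's trace inequality. We call a matrix *admissible* if its nonzero singular values are at least 1. Every element of $H(Z)$ is admissible. For admissible $X$ and $W$,
$$|\operatorname{rank}X-\operatorname{rank}W|\le\|\sigma(X)-\sigma(W)\|^2\le\|X-W\|^2. \tag{2.1}$$

**Definition 2.2** [19] *$X$ is a critical point of (1.1) if $0\in\partial f_\lambda(X)$. It is a global stationary point for the step size $\mu<1/L$ if $X\in H(X-\mu\nabla\theta(X))$.*

**Definition 2.3** *$f_\lambda$ is a KŁ function if for each $\bar X\in\operatorname{dom}\partial f_\lambda$ there are $a>0$ and a continuous concave $\xi:[0,a)\to\mathbb R_+$, with $\xi(0)=0$ and a continuous positive derivative on $(0,a)$, such that*
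$$\xi'(f_\lambda(X)-f_\lambda(\bar X))\operatorname{dist}(0,\partial f_\lambda(X))\ge1$$
*for all $X$ near $\bar X$ with $0<f_\lambda(X)-f_\lambda(\bar X)<a$.*

A single $\xi$ can be used near any compact set of critical points on which $f_\lambda$ is constant [2, Lemma 6].

**Lemma 2.4** *Let $z,z'\in\mathbb R$, $x\in\operatorname{sign}(z)h(|z|)$ and $w\in\{0\}\cup[1,\infty)$. Put $a:=z-t^*$ and $b:=z'-t^*$. Then the following statements hold.*

*(i) $d(z,w)\ge a_+$ if $w=0$, and $d(z,w)\ge a_-$ if $w\ge1$.*

*(ii) If $x>0$, then $d(z',x)\ge\dfrac{(b_+-a)^2}{2(q+\frac23a+\frac13b_+)}+b_-$.*

*(iii) For every $\beta>0$,*
$$x_+^2+w^2-2xw\le\mathbf 1_{\{x>0=w\}}+(1+\beta)\mathbf 1_{\{x\le0<w\}}+4(1+\beta^{-1})\,d(z,w).$$

*Proof* (i) The first bound follows from $d(z,0)=g^*(z)=\int_0^zh$. The second follows from
$$d(z,w)=d(t^*,w)+a_-w\qquad(z\le t^*). \tag{2.2}$$

(ii) On $[1,\infty)$ we have $q\le g''\le1$ and $0<g'''\le pq$, and $g''(1)=q$. Hence the upper branch of $h$ satisfies $h'=1/g''(h)\le1/q$ and $(1/h')'\le p$. Therefore $h'(t^*+u)\ge1/(q+u)$ for $u\ge0$. Since $x>0$, we have $a\ge0$. If $b\ge0$, Taylor's formula and Jensen's inequality give
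$$d(z',x)=(b-a)^2\int_0^1(1-s)\,h'\big(z+s(b-a)\big)\,ds\ge\frac{(b-a)^2}{2(q+\frac23a+\frac13b)}.$$
The case $b<0$ follows from the case $b=0$ and (2.2).

(iii) We use $g''\ge\frac12$ on $[1,\infty)$ and distinguish five cases.

- If $w=0$ and $x\le0$, the left side is zero.
- If $w=0$ and $x\ge1$, then $d(z,0)=\int_1^xvg''(v)\,dv\ge(x^2-1)/4$.
- If $w\ge1$ and $x\ge1$, then $d(z,w)=g(w)-g(x)-g'(x)(w-x)\ge(w-x)^2/4$.
- If $w\ge1$ and $x=0$, then $d(z,w)\ge d(t^*,w)\ge(w-1)^2/4$, while $w^2\le1+\beta+(1+\beta^{-1})(w-1)^2$.
- If $w\ge1$ and $x<0$, then $|z|=g'(|x|)\ge|x|$, so $d(z,w)=g(w)+|z|w\ge\frac12(w^2-2xw)$. □

To pass from scalars to matrices, we use the dilation $\widehat X:=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Its eigenvalues are $\pm\sigma_i(X)$ and possibly additional zeros. If $X\in H(Z)$, then $\widehat Z$ and $\widehat X$ have a common orthonormal eigenbasis $\{u_i\}$, with eigenvalues $z_i$ and $x_i\in\operatorname{sign}(z_i)h(|z_i|)$. The next lemma is the standard device behind the Hoffman-Wielandt and Klein inequalities [5, 13].

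**Lemma 2.5** *(i) If $\{(z_i,u_i)\}$ and $\{(w_j,v_j)\}$ are orthonormal eigensystems of $\widehat Z$ and $\widehat W_+$, then*
$$D(Z,W)=\sum_{i,j}(u_i^\top v_j)^2\,d(z_i,w_j).$$

*(ii) Let $X\in H(Z)$ and $X'\in H(Z')$. If the eigenvalues of the dilations satisfy $|x_i-x_j'|\le\Lambda|z_i-z_j'|$ for all $i,j$, then $\|X-X'\|\le\Lambda\|Z-Z'\|$.*

*Proof* The matrix $\big((u_i^\top v_j)^2\big)$ is doubly stochastic, $G^*(Z)=\sum_ig^*(z_i)$ and $G(W)=\sum_jg(w_j)$. Since $\widehat W_+=\frac12(\widehat W+|\widehat W|)$ and $|\widehat W|$ is block diagonal,
$$\langle Z,W\rangle=\langle\widehat Z,\widehat W_+\rangle=\sum_{i,j}(u_i^\top v_j)^2z_iw_j .$$
This proves (i). For (ii), compare $2\|X-X'\|^2=\sum_{i,j}(u_i^\top u_j')^2(x_i-x_j')^2$ with the same formula for $Z-Z'$. □

## 3 FPe algorithm for problem (1.1) and its convergence analysis

In this section we first recall the algorithm. We then prove subsequential convergence and rank invariance in the enlarged range, and finally whole sequence convergence.

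### 3.1 Scheme of FPe algorithm

**Algorithm 1** (FPe algorithm [19])

> **Initialize:** Choose $X^{-1}=X^0\in\mathbb R^{m\times n}$ and coefficients $\beta_k\ge0$. For $k=0,1,\dots$, repeat:
>
> **Step 1.** $Y^k=X^k+\beta_k(X^k-X^{k-1})$.
>
> **Step 2.** $Z^k=Y^k-\mu\nabla\theta(Y^k)$.
>
> **Step 3.** $X^{k+1}\in\operatorname{Argmin}_X\{\frac1{2\mu}\|X-Z^k\|^2+\lambda\|X\|_p^p\}$.

In our normalization, $Z^k=\nabla\psi(Y^k)$ and $X^{k+1}\in H(Z^k)$. Throughout this section we assume that $\theta\in\mathcal F_{\varrho,L}$ and that the following **conditions** hold:
$$0<\mu L<1,\qquad 0<\beta<1,\qquad 0\le\beta_k\le\beta,\qquad \frac{\ell\beta^2}{(1-\beta)^2}-\frac{\ell^2\beta^2}{2(\ell+q)}<\kappa. \tag{3.1}$$
For $\varrho=0$ the last inequality is (1.3). Define
$$\gamma:=\frac{\ell^2\beta^2(1-\beta)^2}{2(\ell+q)},\qquad \chi:=\frac\gamma2(1+\beta)\Big(1+\frac23\beta\Big).$$
Since $\ell/(\ell+q)\le\frac23$, we have
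$$\gamma\le\tfrac13\ell\beta^2(1-\beta)^2,\qquad \chi\le\tfrac16\ell\beta^2. \tag{3.2}$$

### 3.2 Global subsequential convergence and rank invariance

The analysis in [19] uses only the nonnegativity of the gap $D(Z^k,X^k)$. The following lemma extracts a quantitative gain from two consecutive gaps.

**Lemma 3.1** *Let $X\in H(Z)$, let $W$ be admissible, and let $E\in\mathbb R^{m\times n}$. Put*
$$\Delta:=X-W,\quad \delta:=\operatorname{rank}X-\operatorname{rank}W,\quad D^-:=D(Z,W),\quad D^+:=D(Z+E,X).$$
*Then for every $b\ge\ell\beta$,*
$$\frac\gamma2\|\Delta\|^2+\chi\delta\le\frac1{2\ell}\|b\Delta-E\|^2+\Big(1-\frac{11}{15}\beta\Big)D^++\frac57\beta D^-. \tag{3.3}$$

*Proof* The function $E\mapsto D(Z+E,X)$ is convex, nonnegative and zero at $E=0$. Hence multiplying both $b$ and $E$ by $\ell\beta/b$ does not increase the right side of (3.3). We may therefore assume $b=\ell\beta$.

Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $\widehat X_+$ and $\widehat W_+$. Put $R:=I-Q$ and $N:=\operatorname{tr}(PR)=\|RP\|^2$. Let $u_i,z_i,x_i,v_j,w_j$ be as in Section 2.

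(1) We first bound $\|\Delta\|^2$ in terms of $N$. As in Lemma 2.5,
$$\|\Delta\|^2=\sum_{i,j}(u_i^\top v_j)^2\big[(x_i)_+^2+w_j^2-2x_iw_j\big].$$
Apply Lemma 2.4 (iii) to each term. The two indicators sum to $\operatorname{tr}(PR)=N$ and $\operatorname{tr}((I-P)Q)=N-\delta$. Thus
$$\|\Delta\|^2+(1+\beta)\delta\le(2+\beta)N+4(1+\beta^{-1})D^-. \tag{3.4}$$

(2) We next bound $\operatorname{tr}(PR\widehat E)$. Put
$$s:=\frac{\ell\beta(1-\beta)}{\ell+q},\qquad \omega:=\frac{s^2}4,\qquad B:=\widehat Z+\widehat E-t^*I,\qquad \mathcal I:=\{i:x_i>0\}.$$
For $i\in\mathcal I$, let $a_i:=z_i-t^*\ge0$, $y_i:=(B_+-a_iI)u_i$ and $M_i:=(q+\frac23a_i)I+\frac13B_+$. Then $\widehat Eu_i=y_i-B_-u_i$. Lemmas 2.4 (ii) and 2.5 (i) give
$$D^+\ge\sum_{i\in\mathcal I}\Big(\frac12y_i^\top M_i^{-1}y_i+u_i^\top B_-u_i\Big).$$
By Young's inequality,
$$s\,u_i^\top Ry_i\le\tfrac12y_i^\top M_i^{-1}y_i+\tfrac{s^2}2u_i^\top RM_iRu_i,$$
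$$-s\,u_i^\top RB_-u_i\le s\,u_i^\top QB_-u_i\le u_i^\top B_-u_i+\omega\,u_i^\top QB_-Qu_i .$$
Summing over $\mathcal I$ and using $RPR\preceq R$ and $QPQ\preceq Q$, we obtain
$$s\operatorname{tr}(PR\widehat E)\le D^++\frac{s^2q}2N+\frac43\omega\sum_{i\in\mathcal I}a_i\|Ru_i\|^2+\omega\big[\operatorname{tr}(RB_+)+\operatorname{tr}(QB_-)\big].$$
By Lemmas 2.4 (i) and 2.5 (i), the sum is at most $D^-$ and the bracket is at most $D(Z+E,W)$. Since $D(Z,X)=0$, we have $D(Z+E,W)=D^++D^-+\langle\Delta,E\rangle$. Hence
$$s\operatorname{tr}(PR\widehat E)\le(1+\omega)D^++\frac73\omega D^-+\frac{s^2q}2N+\omega\langle\Delta,E\rangle. \tag{3.5}$$

(3) We now bound $N$. Let $T:=\ell(\beta+\omega)\Delta-E$. The matrix $\widehat T^2$ is block diagonal, and both diagonal blocks of $P$ are $\preceq\frac12I$. Thus $\|\widehat TP\|^2\le\frac12\operatorname{tr}\widehat T^2=\|T\|^2$, and
$$s\operatorname{tr}(PR\widehat T)\le s\sqrt N\|T\|\le\frac1{2\ell}\|T\|^2+\frac{s^2\ell}2N. \tag{3.6}$$
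Moreover, $\widehat X_+\succeq P$ gives $\operatorname{tr}(PR\widehat\Delta)=\operatorname{tr}(R\widehat X_+)+\operatorname{tr}(P\widehat W_-)\ge N$. So the left sides of (3.5) and (3.6) add up to at least $s\ell\beta N$. Since $s\ell\beta=2\gamma/(1-\beta)$ and $s^2(\ell+q)/2=\gamma$, adding the two inequalities and expanding $\|T\|^2$ yields
$$\gamma\frac{1+\beta}{1-\beta}N\le\frac1{2\ell}\|b\Delta-E\|^2+(1+\omega)D^++\frac73\omega D^-+\ell\omega\Big(\beta+\frac\omega2\Big)\|\Delta\|^2. \tag{3.7}$$

(4) From $\ell/(\ell+q)\le\frac23$ and $\beta(1-\beta)^2\le\frac4{27}$, we get $\ell\omega\le\gamma/3$ and $\omega\le\beta^2(1-\beta)^2/9\le\beta/60$. Also,
$$\Big(1-\frac34\beta\Big)\frac{1+\beta}{1-\beta}\ge\Big(1+\frac\beta4\Big)(1+\beta)\ge\Big(1+\frac\beta2\Big)\Big(1+\frac23\beta\Big),\qquad \Big(1-\frac34\beta\Big)\Big(\beta+\frac\omega2\Big)\le\beta .$$
Multiplying (3.7) by $1-\frac34\beta$ therefore gives
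$$\frac\gamma2\Big(1+\frac23\beta\Big)(2+\beta)N\le\frac1{2\ell}\|b\Delta-E\|^2+\Big(1-\frac{11}{15}\beta\Big)D^++\frac7{180}\beta D^-+\frac{\gamma\beta}3\|\Delta\|^2 .$$
Add $\frac\gamma2(1+\frac23\beta)$ times (3.4). By (3.2), the resulting coefficient of $D^-$ is $\frac{4\chi}\beta+\frac7{180}\beta\le(\frac23+\frac7{180})\beta\le\frac57\beta$. This proves (3.3). □

For a sequence generated by Algorithm 1, put $\Delta_k:=X^k-X^{k-1}$, $D_k:=D(Z^k,X^k)$, $r_k:=\operatorname{rank}X^k$ and
$$F_k:=\langle Z^k,Y^k\rangle-\psi(Y^k)-G^*(Z^k).$$
The number $F_k$ is the value at $Y^k$ of the forward-backward envelope [16]. Since $F_k-f_\lambda(X^{k+1})=\psi(X^{k+1})-\psi(Y^k)-\langle Z^k,X^{k+1}-Y^k\rangle$, we have
$$0\le F_k-f_\lambda(X^{k+1})\le\tfrac12\|X^{k+1}-Y^k\|^2. \tag{3.8}$$
With $t:=\kappa(1-\beta)$, our Lyapunov function is
$$\Psi_k:=F_k+\frac{t\beta}2\|\Delta_k\|^2+\frac57\beta D_k+\chi r_k .$$

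**Lemma 3.2** *Under (3.1), $c_0:=\frac12[\kappa(1-\beta)^2-\ell\beta^2+\gamma]$ is positive, and*
$$\Psi_k-\Psi_{k-1}\le-c_0\|\Delta_k\|^2-\frac\beta{60}D_k\qquad(k\ge2).$$

*Proof* The positivity of $c_0$ is the last inequality in (3.1). Put $E:=Z^k-Z^{k-1}$ and $S:=Y^k-Y^{k-1}=(1+\beta_k)\Delta_k-\beta_{k-1}\Delta_{k-1}$. Since $G^*(Z^k)-G^*(Z^{k-1})=D_k+\langle E,X^k\rangle$,
$$F_k-F_{k-1}=\beta_k\langle E,\Delta_k\rangle-D_k-\big[\psi(Y^k)-\psi(Y^{k-1})-\langle Z^{k-1},S\rangle\big].$$
A convex function $\phi$ with $M$-Lipschitz gradient satisfies $\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge\frac1{2M}\|\nabla\phi(y)-\nabla\phi(x)\|^2$ [10, Theorem 2.1.5]. Taking $\phi=\psi-\frac\kappa2\|\cdot\|^2$, we see that the bracket is at least
$$\begin{aligned}
\frac\kappa2\|S\|^2+\frac{\|E-\kappa S\|^2}{2(\ell-\kappa)}
&=\frac{\|E\|^2}{2\ell}+\frac{\kappa\ell}{2(\ell-\kappa)}\Big\|S-\frac E\ell\Big\|^2\\
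&\ge\frac{\|E\|^2}{2\ell}+t\Big\langle S-\frac E\ell,\Delta_k\Big\rangle-\frac{t^2}2\Big(\frac1\kappa-\frac1\ell\Big)\|\Delta_k\|^2 .
\end{aligned}$$
Substitute the expression for $S$ and use $\beta_{k-1}\langle\Delta_{k-1},\Delta_k\rangle\le\frac\beta2(\|\Delta_{k-1}\|^2+\|\Delta_k\|^2)$. This gives
$$F_k-F_{k-1}\le\Xi(\beta_k)-D_k-\frac{\kappa(1-\beta)^2}2\|\Delta_k\|^2-\frac{t\beta}2\big(\|\Delta_k\|^2-\|\Delta_{k-1}\|^2\big), \tag{3.9}$$
where
$$\Xi(u):=u\langle E-t\Delta_k,\Delta_k\rangle-\frac{\|E-t\Delta_k\|^2}{2\ell}=\frac{\ell u^2}2\|\Delta_k\|^2-\frac{\|(\ell u+t)\Delta_k-E\|^2}{2\ell}.$$
We claim that for $0\le u\le\beta$,
$$\Xi(u)\le\frac{\ell\beta^2-\gamma}2\|\Delta_k\|^2-\chi(r_k-r_{k-1})+\Big(1-\frac{11}{15}\beta\Big)D_k+\frac57\beta D_{k-1}. \tag{3.10}$$
For $u=\beta$, this is Lemma 3.1 with $(Z,X,W)=(Z^{k-1},X^k,X^{k-1})$ and $b=\ell\beta+t$. For $u=0$, the left side is nonpositive, and the right side is nonnegative by (2.1) and (3.2). As $\Xi$ is affine, (3.10) follows. Combining (3.9), (3.10) and $\frac{11}{15}-\frac57\ge\frac1{60}$ completes the proof. □

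**Theorem 3.3 (Subsequential convergence and rank invariance)** *Let $\theta\in\mathcal F_{\varrho,L}$, and let $\{X^k\}$ be generated by Algorithm 1 under (3.1). Then the following statements hold.*

*(i) $\{X^k\}$ is bounded and $\sum_k\|X^{k+1}-X^k\|^2<\infty$.*

*(ii) Every accumulation point is a global stationary point and a critical point of (1.1).*

*(iii) The rank of $X^k$ is eventually constant, and every accumulation point has this rank.*

*Proof* By (3.8) and Lemma 3.2, $\inf\theta\le f_\lambda(X^{k+1})\le\Psi_k\le\Psi_1$ for $k\ge1$. Since $f_\lambda$ is coercive, $\{X^k\}$ is bounded. Summing the inequality of Lemma 3.2 gives the rest of (i).

The remaining steps follow [19]. If $X^{k_i}\to X^*$, then (i) gives $Y^{k_i}\to X^*$ and $X^{k_i+1}\to X^*$. The graph of $H$ is closed, so $X^*\in H(\nabla\psi(X^*))$. Fermat's rule then gives $\nabla\psi(X^*)\in\partial G(X^*)$, which proves (ii). Limits of admissible matrices are admissible, so (iii) follows from (i) and (2.1). □

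### 3.3 Global whole sequence convergence and convergence rate

We adapt the usual KŁ argument [2, 19] to $\Psi_k$.

**Theorem 3.4 (Whole sequence convergence)** *In the setting of Theorem 3.3, suppose that $f_\lambda$ is a KŁ function. Then $\sum_k\|X^{k+1}-X^k\|<\infty$, so $\{X^k\}$ converges. If $\xi$ can be taken to be a multiple of $\sqrt s$ at the limit, the convergence is R-linear.*

*Proof* Put $\varepsilon_k:=\Psi_k-\lim_j\Psi_j$ and $\delta_k:=(\varepsilon_{k-1}-\varepsilon_k)^{1/2}$. By Lemma 3.2, $\|\Delta_k\|^2+D_k=O(\delta_k^2)$. We may assume $\varepsilon_k>0$ for all $k$, since otherwise $X^k$ is eventually constant.

By (3.8) and Theorem 3.3, $f_\lambda(X^k)$ converges to $f^*:=\lim_k(\Psi_k-\chi r_k)$. Moreover, $Z^k-\nabla\psi(X^{k+1})\in\partial f_\lambda(X^{k+1})$. Hence there is $M>0$ such that, for large $k$,
$$\varepsilon_k\le f_\lambda(X^{k+1})-f^*+M(\delta_k+\delta_{k+1})^2,\qquad \operatorname{dist}(0,\partial f_\lambda(X^{k+1}))\le M(\delta_k+\delta_{k+1}).$$
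Choose one $\xi$ for the set of accumulation points. If $f_\lambda(X^{k+1})-f^*\ge\varepsilon_k/2$, the KŁ inequality gives $M\xi'(\varepsilon_k/2)(\delta_k+\delta_{k+1})\ge1$. Otherwise $\varepsilon_k\le2M(\delta_k+\delta_{k+1})^2$. In both cases the concave function $\zeta(s):=2M\xi(s/2)+2\sqrt{2Ms}$ satisfies
$$\zeta'(\varepsilon_k)(\delta_k+\delta_{k+1})\ge1. \tag{3.11}$$
Thus $\delta_{k+1}^2\le(\delta_k+\delta_{k+1})[\zeta(\varepsilon_k)-\zeta(\varepsilon_{k+1})]$, which implies
$$\delta_{k+1}\le\tfrac14(\delta_k+\delta_{k+1})+\zeta(\varepsilon_k)-\zeta(\varepsilon_{k+1}).$$
Summation gives $\sum_k\delta_k<\infty$. If $\xi$ is a multiple of $\sqrt s$, then (3.11) gives $\varepsilon_{k+1}\le\varepsilon_k\le M'(\varepsilon_{k-1}-\varepsilon_{k+1})$ for some $M'>0$. Hence $\varepsilon_k$ and $\|\Delta_k\|$ decay geometrically. □

## 4 Nonconvergent examples and the sharp threshold

In this section we show that (3.1) is asymptotically optimal. Put
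$$a:=1-\varrho,\qquad b:=\frac{aq}{a+q},\qquad C_{p,\varrho}:=\sqrt{\frac2{a+b}}=\sqrt{\frac{4-p-2\varrho}{(1-\varrho)(3-p-\varrho)}}>1 .$$

### 4.1 From cycles of projectors to orbits of Algorithm 1

**Definition 4.1** *A pattern of size $n_0$ is a $K$-periodic sequence of pairs $(P_k,S_k)$ of symmetric $n_0\times n_0$ matrices such that each $P_k$ is an orthogonal projector and*

*(P1) $P_kS_k=P_{k+1}S_k=(S_k)_+$;*

*(P2) $\langle S_k,P_j\rangle<\langle S_k,P_k\rangle$ whenever $j\not\equiv k,k+1\pmod K$.*

Write $\Pi_k:=P_k-P_{k-1}$ and $\mathcal R:=\{k:\dim\ker S_k\ge2\}$. With all sums taken over one period, define
$$\begin{aligned}
\Gamma(c):=\sum_k\Big[&\langle S_k,\Pi_k\rangle-\frac1q\langle S_k,(S_k)_+-(S_{k-1})_+\rangle\\
&-\frac{\|S_k-S_{k-1}\|^2}{2a}-\frac{\|\Pi_k\|^2}{2c^2}\Big]-4\sum_{k\in\mathcal R}\|\Pi_{k+1}\|^2 .
\end{aligned}$$
As in [3], we prescribe a cycle and then interpolate a loss. The interpolation is a Moreau envelope form of smooth convex interpolation [15].

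**Proposition 4.2** *Consider a pattern of size $n_0\le\min\{m,n\}$ and $c\ge1$ with $\Gamma(c)>0$. There is $\beta_0>0$ with the following property. Whenever $0<\beta<\beta_0$ and $0\le\kappa\le\beta^2/c^2$, there exist a strongly convex piecewise quadratic $\theta\in\mathcal F_{\varrho,L}$, a $K$-periodic sequence $\{\bar X^k\}$ and an open ball $\mathcal U$ such that:*

*(i) for $X^0\in\mathcal U$, Algorithm 1 with constant coefficient $\beta$ satisfies $\|X^k-\bar X^k\|\to0$, and $\operatorname{rank}X^k=\operatorname{rank}P_k$ for all $k\ge1$;*

*(ii) $\bar X^k$ is not a critical point if $\|(S_k)_+-(S_{k-1})_+\|>\|\Pi_k\|$.*

*Proof* We embed $n_0\times n_0$ matrices, including $I$, as upper left blocks of $m\times n$ matrices. Throughout, $\beta$ is sufficiently small, and all $O(\cdot)$ terms are uniform in $\kappa\in[0,\beta^2/c^2]$.

(1) *The cycle.* Let $\delta_k:=4$ for $k\in\mathcal R$. Otherwise let $\delta_k:=\delta$, where $\delta>0$ is fixed with $\delta\sum_k\|\Pi_k\|^2\le\Gamma(c)/4$. Define
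$$\bar Z^k:=t^*I+\beta S_k+\beta^2\delta_k(2P_{k+1}-I).$$
By (P1), this block commutes with $P_{k+1}$. Its eigenvalues are at least $t^*+\delta_k\beta^2$ on the range of $P_{k+1}$, and they lie in $(0,t^*-\delta_k\beta^2]$ on the kernel. So $H(\bar Z^k)$ consists of a single matrix $\bar X^{k+1}$, which has the same range as $P_{k+1}$. Put
$$\bar Y^k:=\bar X^k+\beta(\bar X^k-\bar X^{k-1}),\qquad V_k:=\bar Z^k-t^*I-\kappa\bar Y^k .$$
The upper branch of $h$ has value 1 and slope $1/q$ at $t^*$. Therefore
$$\begin{aligned}
\bar X^k&=P_k+\tfrac\beta q(S_{k-1})_++O(\beta^2),\\
\bar Y^k&=P_k+\beta\Pi_k+\tfrac\beta q(S_{k-1})_++O(\beta^2),\\
V_k&=\beta S_k+\beta^2\delta_k(2P_{k+1}-I)-\kappa P_k+O(\beta^3).
\end{aligned} \tag{4.1}$$

(2) *The interpolation inequalities.* Put $a_1:=(1-\beta)a$, $W_k:=\bar Y^k-V_k/a_1$ and $w_{kj}:=\langle V_k,W_j-W_k\rangle$. By (4.1),
$$w_{kj}=\beta\langle S_k,P_j-P_k\rangle+O(\beta^2). \tag{4.2}$$
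By (P1), $\langle S_k,\Pi_{k+1}\rangle=0$, so $w_{k,k+1}=O(\beta^2)$. We also have
$$\langle2P_{k+1}-I,\Pi_{k+1}\rangle=\|\Pi_{k+1}\|^2,\qquad \sum_k\langle P_k,\Pi_{k+1}\rangle=-\frac12\sum_k\|\Pi_k\|^2 .$$
These identities, (4.1) and $\kappa\le\beta^2/c^2$ give
$$\begin{aligned}
\sum_kw_{k,k+1}&=\sum_k\langle V_k,\bar Y^{k+1}-\bar Y^k\rangle+\frac1{2a_1}\sum_k\|V_{k+1}-V_k\|^2\\
&\le\beta^2\Big(-\Gamma(c)+\delta\sum_k\|\Pi_k\|^2\Big)+O(\beta^3)\le-\frac12\Gamma(c)\beta^2 .
\end{aligned}$$
Let $\bar w$ be the mean of the numbers $w_{k,k+1}$. Define $\pi_0:=0$ and $\pi_{k+1}:=\pi_k+w_{k,k+1}-\bar w$. Then $\{\pi_k\}$ is periodic and $\pi_k=O(\beta^2)$. The affine functions $A_k(W):=\pi_k+\langle V_k,W-W_k\rangle$ satisfy
$$A_j(W_j)-A_k(W_j)=\pi_j-\pi_k-w_{kj}\ge\frac{\Gamma(c)}{2K}\beta^2\qquad(j\not\equiv k). \tag{4.3}$$
Indeed, for $j\equiv k+1$ the middle expression equals $-\bar w$. For the other $j$, it is at least a positive multiple of $\beta$, by (4.2) and (P2).

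(3) *The loss.* Define $\theta:=\frac12\|\cdot\|^2-\psi$, where
$$\psi(Y):=t^*\langle I,Y\rangle+\frac\kappa2\|Y\|^2+\min_W\Big\{\max_kA_k(W)+\frac{a_1}2\|Y-W\|^2\Big\}.$$
The last term is the Moreau envelope of a polyhedral convex function. It is therefore convex and piecewise quadratic, with $a_1$-Lipschitz gradient. Since $a_1<(1-\kappa)a=\ell-\kappa$, the loss $\theta$ is strongly convex and belongs to $\mathcal F_{\varrho,L}$.

By (4.3) and $V_k=O(\beta)$, there is $\eta\in(0,1]$, independent of $\beta$ and $\kappa$, such that $A_j$ is the unique largest affine function on the closed ball of radius $\eta\beta$ about $W_j$. If $\|Y-\bar Y^j\|\le\eta\beta$, the minimum above is thus attained at $W=Y-V_j/a_1$. Hence
$$\nabla\psi(Y)=\bar Z^j+\kappa(Y-\bar Y^j)\qquad\text{for }\|Y-\bar Y^j\|\le\eta\beta. \tag{4.4}$$

(4) *Attraction.* Put $y_k:=\|Y^k-\bar Y^k\|$ and $e_k:=\|X^k-\bar X^k\|$. Suppose $y_k\le\eta\beta$. Then (4.4) gives $\|Z^k-\bar Z^k\|=\kappa y_k\le\beta^3$.

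The singular values of $\bar Z^k$ are at distance at least $\delta_k\beta^2$ from $t^*$, so this perturbation moves none of them across $t^*$. Moreover, two of them on opposite sides of $t^*$ differ by at least $8\beta^2$. For $k\in\mathcal R$ this holds because $\delta_k=4$. For $k\notin\mathcal R$, all but at most one of them are at distance at least a fixed multiple of $\beta$ from $t^*$.

Consequently, an eigenvalue of the dilation of $Z^k$ and an eigenvalue of the dilation of $\bar Z^k$ differ by at least $4\beta^2$ if one of $\pm t^*$ separates them, and by at least 2 if both do. The map $z\mapsto\operatorname{sign}(z)h(|z|)$ is 2-Lipschitz apart from unit jumps at $\pm t^*$. Lemma 2.5 (ii) now gives
$$e_{k+1}\le\Big(2+\frac1{4\beta^2}\Big)\kappa y_k\le\frac13y_k .$$

Let $\mathcal U$ be the open ball of radius $\eta\beta$ about $\bar Y^0$, and let $X^{-1}=X^0\in\mathcal U$. Then $y_0<\eta\beta$ and $e_0=O(\beta)$. For $k\ge1$ we have $y_k\le(1+\beta)e_k+\beta e_{k-1}$. Thus $y_1\le\frac{1+\beta}3\eta\beta+O(\beta^2)\le\eta\beta$, and by induction $y_k\le\frac12\max\{y_{k-1},y_{k-2}\}$ for $k\ge2$. Hence $e_k\to0$, and $e_k<1$ for $k\ge1$. Together with (2.1), this proves (i).

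(5) *Noncriticality.* By [7], every element of $\partial G(X)$ has the form $U\operatorname{Diag}(v)V^\top$, where $U,V$ come from an SVD of $X$ and $v_i=g'(\sigma_i(X))$ whenever $\sigma_i(X)>0$. So if $\bar X^k$ is critical, then $\nabla\psi(\bar X^k)$ and $\bar Z^{k-1}$ have the same compression to the range of $P_k$. Since $\nabla\psi$ is 1-Lipschitz,
$$\|P_k(\bar Z^k-\bar Z^{k-1})P_k\|\le\|\nabla\psi(\bar Y^k)-\nabla\psi(\bar X^k)\|\le\beta\|\Pi_k\|+O(\beta^2).$$
By (P1), the left side equals $\beta\|(S_k)_+-(S_{k-1})_+\|+O(\beta^2)$. This proves (ii). □

### 4.2 Examples of sizes three and two

**Theorem 4.3 (Failure of rank invariance)** *Let $0<p<1$ and $0\le\varrho<1$. Suppose that either*

*(a) $\min\{m,n\}\ge3$ and $c>C_{p,\varrho}$, or*

*(b) $\min\{m,n\}=2$ and $c>\sqrt2\,C_{p,\varrho}$.*

*Then for all sufficiently small $\beta>0$ and all $\lambda,\mu,L>0$ with $0\le1-\mu L\le\beta^2/c^2$, there is a strongly convex piecewise quadratic $\theta\in\mathcal F_{\varrho,L}$ with the following property. From every $X^0$ in an open ball, Algorithm 1 with constant coefficient $\beta$ approaches a periodic orbit and changes rank infinitely often. In case (a), some accumulation points are not critical points of (1.1).*

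*Proof* It suffices to give patterns to which Proposition 4.2 applies. Write $[v]:=vv^\top/\|v\|^2$, and let $\mathbf e_i$ be the coordinate vectors.

(a) Fix an integer $N\ge2$ with $(1-\frac1N)C_{p,\varrho}^{-2}>c^{-2}$. For small $\epsilon>0$, put
$$v_j:=\big(1,\ \epsilon j,\ \epsilon^2j(N-j)\big)^\top,\qquad n_j:=\big(-\epsilon^2j(j+1),\ \epsilon(2j+1-N),\ 1\big)^\top .$$
Let $J$ be the rotation $(x_1,x_2,x_3)\mapsto(-x_2,x_1,x_3)$. Direct computation gives
$$n_j^\top v_i=-\epsilon^2(i-j)(i-j-1),\qquad v_0\perp Jv_0,\qquad v_N\perp Jv_N. \tag{4.5}$$
One period consists of the following $2N+2$ pairs, in the order listed.

| Row | $P_k$ | $S_k$ | Range of $j$ |
|---|---|---|---|
| 1 | $[v_j]$ | $-a(1-\frac jN)[n_j]$ | $0,1,\dots,N-1$ |
| 2 | $[v_N]$ | $\epsilon([v_N]-[Jv_N])$ | |
| 3 | $I-[Jv_j]$ | $b\frac jN[Jn_{j-1}]$ | $N,N-1,\dots,1$ |
| 4 | $I-[Jv_0]$ | $\epsilon([v_0]-[Jv_0])$ | |

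These projectors are distinct and have ranks 1 and 2. Property (P1) follows from (4.5).

To check (P2), note that every orthogonal projector $P$ satisfies $\langle S_k,P\rangle\le\operatorname{tr}(S_k)_+=\langle S_k,P_k\rangle$. Equality holds exactly when $P$ fixes the range of $(S_k)_+$ and annihilates the range of $(S_k)_-$.

- In rows 2 and 4, the only such projectors are $P_k$ and $P_{k+1}$.
- In row 1, equality means $Pn_j=0$. By (4.5), $P=[v_i]$ qualifies only for $i=j,j+1$. No $I-[Jv_i]$ qualifies, because $n_j\to\mathbf e_3$ and $Jv_i\to\mathbf e_2$ as $\epsilon\to0$.
- In row 3, equality means that $P$ fixes $Jn_{j-1}$. By (4.5), $P=I-[Jv_i]$ qualifies only for $i=j,j-1$. No $[v_i]$ qualifies, because $v_i\to\mathbf e_1$ and $Jn_{j-1}\to\mathbf e_3$.

Now let $\epsilon\to0$. Then $S_k\to s_k[\mathbf e_3]$, where $s_k$ runs through
$$-a,\ -a\tfrac{N-1}N,\ \dots,\ -\tfrac aN,\ 0,\ b,\ b\tfrac{N-1}N,\ \dots,\ \tfrac bN,\ 0 .$$
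The difference $\Pi_k$ tends to $-[\mathbf e_3]$ where $s_k=-a$, to $[\mathbf e_3]$ where $s_k=b$, and to 0 elsewhere. The set $\mathcal R$ consists of rows 1 and 3, and there $\Pi_{k+1}\to0$. Using $\frac1b=\frac1a+\frac1q$, we find
$$\Gamma(c)\to a+b-\frac12\Big(1+\frac1N\Big)\Big(\frac{b^2}q+\frac{a^2+b^2}a\Big)-\frac1{c^2}=\Big(1-\frac1N\Big)\frac{a+b}2-\frac1{c^2}>0 .$$
In row 3 with $j<N$, we have $\|(S_k)_+-(S_{k-1})_+\|\to b/N$ and $\Pi_k\to0$. So both parts of Proposition 4.2 apply for a fixed small $\epsilon$.

(b) Take the four pairs of $2\times2$ matrices
$$\big(0,-\tfrac a2[\mathbf e_2]\big),\quad\big([\mathbf e_1],\tfrac b2[\mathbf e_1]\big),\quad\big(I,\tfrac b2[\mathbf e_2]\big),\quad\big([\mathbf e_2],-\tfrac a2[\mathbf e_1]\big).$$
They satisfy (P1) and (P2), the set $\mathcal R$ is empty, and
$$\Gamma(c)=a+b-\frac{b^2}{2q}-\frac{a^2+b^2}{2a}-\frac2{c^2}=\frac{a+b}2-\frac2{c^2}>0 .\qquad\square$$

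**Remark 4.4** These losses are semialgebraic. Hence $f_\lambda$ and the auxiliary function $f_\lambda(X)+\rho\|X-Y\|^2$ of [19] are definable in the real exponential field, and so they are KŁ functions [1, Section 4]. Theorem 4.3 also includes $\mu=1/L$. At that step size, every sufficiently small positive constant coefficient fails for some loss.

### 4.3 The critical extrapolation coefficient

Fix $m,n,p,\varrho$. Let $\beta^*(\mu L)$ be the supremum of all $\beta\in[0,1)$ for which Algorithm 1 has eventually constant rank for every $\theta\in\mathcal F_{\varrho,L}$, every $\lambda>0$, every $X^0$ and all coefficients $\beta_k\in[0,\beta]$. By the scaling in Section 2, it depends on $\mu$ and $L$ only through their product.

**Theorem 4.5 (Sharp threshold)** *Let $0<p<1$ and $0\le\varrho<1$. If $\min\{m,n\}\ge3$, then*
$$\lim_{\mu L\uparrow1}\frac{\beta^*(\mu L)}{\sqrt{1-\mu L}}=C_{p,\varrho}=\sqrt{\frac{4-p-2\varrho}{(1-\varrho)(3-p-\varrho)}} .$$
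*If $\min\{m,n\}=2$, the lower and upper limits lie in $[C_{p,\varrho},\sqrt2\,C_{p,\varrho}]$.*

*Proof* Take $\beta=c\sqrt\kappa$ with $c>0$ and let $\kappa\downarrow0$, so that $\ell\to a$. The left side of the last inequality in (3.1), divided by $\kappa$, tends to
$$c^2\Big(a-\frac{a^2}{2(a+q)}\Big)=c^2\,\frac{a+b}2=\frac{c^2}{C_{p,\varrho}^2}.$$
If $c<C_{p,\varrho}$, then Theorem 3.3 gives $\beta^*\ge c\sqrt\kappa$ for small $\kappa$. If $c$ is as in Theorem 4.3, that theorem gives $\beta^*\le c\sqrt\kappa$ for small $\kappa$. □

**Remark 4.6** The $3\times3$ example explains the constant. To leading order and for large $N$, a rank change dissipates $\kappa/2$. Extrapolation returns $a\beta^2/2$ when the rank falls. It returns only $b\beta^2/2$ when the rank rises, because the new singular value responds to its input with slope $1/q$. A cycle has equally many changes of each kind, which gives the balance $(a+b)\beta^2=2\kappa$. The term $\chi r_k$ in $\Psi_k$ performs the same averaging along arbitrary orbits.

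## 5 Conclusion

We studied how far the extrapolation range of the FPe algorithm for problem (1.1) can be enlarged. A Lyapunov function containing the rank gives a strictly larger range than that of [19] for every $\mu<1/L$. Attracting cycles of $3\times3$ matrices show that this range is asymptotically optimal as $\mu L\uparrow1$, whenever $\min\{m,n\}\ge3$. For general smooth convex losses, the exact factor of improvement in this limit is $\sqrt{(4-p)/(3-p)}$. Strong convexity with any fixed $\varrho<1$ changes the constant but not the order $\sqrt{1-\mu L}$. We have not determined the threshold at a fixed $\mu L<1$, nor its exact asymptotics for $\min\{m,n\}\le2$.

## References

1. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-Łojasiewicz inequality. Math. Oper. Res., **35**(2), 438-457 (2010)
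2. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program., **146**, 459-494 (2014)
3. Goujaud, B., Dieuleveut, A., Taylor, A.: Counter-examples in first-order optimization: a constructive approach. IEEE Control Syst. Lett., **7**, 2485-2490 (2023)
4. Hien, L.T.K., Phan, D.N., Gillis, N.: An inertial block majorization minimization framework for nonsmooth nonconvex optimization. arXiv:2010.12133
5. Hoffman, A., Wielandt, H.: The variation of the spectrum of a normal matrix. Duke Math. J., **20**(1), 37-39 (1953)
6. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., **26**(1), 57-95 (2016)
7. Lewis, A.S., Sendov, H.S.: Nonsmooth analysis of singular values. Part I: theory. Set-Valued Anal., **13**(3), 213-241 (2005)
8. Liang, J., Fadili, J., Peyré, G.: A multi-step inertial forward-backward splitting method for non-convex optimization. arXiv:1606.02118
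9. Lu, Z., Zhang, Y., Lu, J.: $\ell_p$ regularized low-rank approximation via iterative reweighted singular value minimization. Comput. Optim. Appl., **68**, 619-642 (2017)
10. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
11. Pasechnyuk-Vilensky, D., Takáč, M.: Two answers on heavy-ball dynamics. arXiv:2610.09912
12. Peng, D., Xiu, N., Yu, J.: Global optimality conditions and fixed point continuation algorithm for non-Lipschitz $\ell_p$ regularized matrix minimization. Sci. China Math., **61**, 1139-1152 (2018)
13. Petz, D.: A survey of certain trace inequalities. Banach Center Publ., **30**, 287-298 (1994)
14. Shen, W., Zhu, L., Hu, Y., Li, C., Yang, X.: Dynamic proximal gradient algorithms for Schatten-p quasi-norm regularized problems. arXiv:2603.00333
15. Taylor, A., Hendrickx, J., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., **161**, 307-345 (2017)
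16. Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim., **28**(3), 2274-2303 (2018)
17. Wang, H., Wang, Y., Yang, X.: Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713
18. Wen, B., Chen, X., Pong, T.K.: Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J. Optim., **27**(1), 124-145 (2017)
19. Zhang, X., Peng, D.: Fixed point continuation algorithm with extrapolation for Schatten p-quasi-norm regularized matrix optimization problems. Manuscript
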